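\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prope}{Property}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\title{SlateFree Finds the Optimum: Global Convergence of Item-Level and Independent Q-Learning from an Optimistic Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study sequential recommendation of slates of $N$ out of $K$ items to an unknown Markovian user. The \texttt{SlateFree} algorithm learns $K$ item values per state and recommends the $N$ best items. It has been observed to reach the exact optimum, although $K$ numbers cannot represent the values of $\binom{K}{N}$ slates. We prove that its Q-learning version does so, with no change to the update. Suppose that all states keep being visited, that the values start from a common optimistic level, that the exploration rate is small, and that the learning rate is much smaller. Then, for \emph{every} user and with probability close to one, the algorithm attains near-optimal values and play. If the optimal slates are unique, it locks onto them exactly. The same theorem covers cooperative Markov games with random costs and transitions. It shows that ordinary independent $\epsilon$-greedy Q-learners with equally long action lists find the \emph{team optimum}, and not merely a Nash equilibrium, without observing each other. For the worst users the learning time is exponential in $N$, as it must be for any algorithm.
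\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommender system that shows $N$ items from a catalog of size $K$ has $\binom{K}{N}$ possible actions, called slates. The reaction of the user may depend on the whole slate, and it determines where the session goes next. The problem is therefore a Markov Decision Process (MDP) with a very large action space \citep{sunehag}. \citet{slateQ} reduce its $Q$-function to item values with the help of a user choice model. \citet{slatefree} proposed \texttt{SlateFree}, which needs no such model. It keeps one value per state and item, recommends the $N$ items with the smallest values, and moves all $N$ values towards the same temporal-difference target. In the reported experiments it reached the exact optimum for several users with combinatorial preferences. A proof of convergence was left open.

There is good reason to doubt that a general proof exists. The value of an item is an average over the slates in which it was shown, so an item of the optimal slate can look bad because of the company it has kept. The same difficulty is classical in cooperative multi-agent learning. Independent Q-learners \citep{tan} each keep values for their own actions only, and they can settle on a poor equilibrium even in a $3\times3$ game \citep{claus}. Many modified update rules have been designed in response \citep{matignon}.

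\textbf{Our contribution.} We show that the update rule does not have to be modified. We analyse $G\geq 1$ learners who share a cost and each run \texttt{SlateFree-Q}. The case $G=1$ is the recommender algorithm, and the case $N=1$ is independent Q-learning. All values at a state start from one level below the optimal cost, for instance zero when costs are non-negative. We fix a small exploration rate $\epsilon$ and then take the learning rate $\gamma$ small. With probability close to one, the following hold.\\
(i) For every user, the values and the play become $O(\sqrt\epsilon)$-optimal (Theorem~\ref{Th1}). There is no choice model, and costs and transitions may depend on the slate in any way that keeps all states visited.\\
(ii) If the optimal slates are unique, the greedy policy becomes exactly optimal. It stays so forever under polynomially decreasing learning rates, and for exponentially many steps under a constant one (Theorem~\ref{Th2}).\\
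(iii) In the same sense, independent Q-learners find the team-optimal policy of a cooperative Markov game (Corollary~\ref{Cor}).

The mechanism is as follows. At first every slate costs more than its item values predict, so greedy updates push the lowest values up. The table rises like the surface of a liquid, and repeatedly all $K$ values come within $O(\gamma)$ of each other. From such a flat table, a bounded number of lucky steps can change which slate is greedy, whereas the level needs order $1/\gamma$ steps to rise appreciably. Once the level exceeds the optimal value, an optimal slate pulls its own items down whenever it is played, and so it can remain greedy. The level therefore cannot rise much further. The minimum over all slates is computed by the dynamics, without ever being represented in the table. This effect lives on the scale $\gamma$, so we work with the discrete process and not with a limiting differential equation.

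Section~\ref{sec:mdp} gives the model and a potential function that can grow appreciably under greedy play only when the table is flat. Section~\ref{sec:conv} proves the two theorems. Section~\ref{sec:eval} examines the assumptions and states what remains open.

\textbf{Related literature.} For decentralised learners in cooperative Markov games, the usual guarantee is convergence to a Nash equilibrium, as in \citet{arslan} and \citet{leonardos}. Global optimality has been obtained with rules built for that purpose. \citet{lauer} keep only improving updates, which works in deterministic environments. Lenient learners discard bad outcomes \citep{panait}. \citet{wangsand} let the agents observe joint actions and learn a model. \citet{marden} compare experiments with a stored baseline in repeated games. Closest in its conclusion is the work of \citet{yongacoglu}, who reach team optimality in stochastic games without sharing actions. Their agents hold their policies fixed during long synchronised phases and then revise them at random. Recent work on equilibrium selection by other learning rules includes \citet{martucci} and \citet{wangwu}. To our knowledge, no global optimality guarantee was known for \texttt{SlateFree}, or for ordinary independent Q-learning in general cooperative games.

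Several ingredients have precedents. \citet{evendar} analyse optimistic initial values for a single agent with a full $Q$-table. \citet{banchio} show that near-ties between $Q$-values can couple independent learners. Our rising level plays a role similar to the aspiration level of \citet{karandikar}. Our potential is built from the feasibility condition of \citet{mcnaughton} for preemptive scheduling. The estimates in the Appendix are of the standard kind for asynchronous stochastic approximation \citep{tsitsiklis}.

\section{Item-level learning in slate-MDPs}
\label{sec:mdp}

The state space $\mathcal S$ has size $S$. At each state, each of $G$ learners picks a slate of $N$ out of $K$ admissible items, where $1\le N<K$. The items are labelled $1,\dots,K$, and the meaning of a label may depend on the state and the learner. A joint action is $\omega=(\omega^1,\dots,\omega^G)$, and there are $A=\binom KN^G$ of them. Given the past and the action $\omega_t$ at state $s_t$, the cost $c_t$ and the successor $s'_t$ are drawn from an arbitrary law that depends only on $(s_t,\omega_t)$. The next state $s_{t+1}$ is either $s'_t$ or the start of a new session.

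The discount is $\lambda\in[0,1)$, and $H:=1/(1-\lambda)$. Costs lie in $[0,1-\lambda]$, so all values lie in $[0,1]$. We write $Q^*(s,\omega)$ for the optimal state-action function over \emph{joint} actions, $V^*(s)=\min_\omega Q^*(s,\omega)$, and $g(s,\omega)=Q^*(s,\omega)-V^*(s)$. An action is optimal at $s$ if $g(s,\omega)=0$.

Learner $i$ keeps a table $Q^i_t(s,j)$, and we put $V^i_t(s)=\min_jQ^i_t(s,j)$. At step $t$ it explores with probability $\epsilon$, independently of everything else, by picking a uniformly random slate. Otherwise it picks $N$ items with the smallest values, with ties broken arbitrarily. It then updates
\begin{equation}
\label{update}
Q^i_{t+1}(s_t,j)=(1-\gamma_t)\,Q^i_t(s_t,j)+\gamma_t\,y^i_t\quad\text{for all } j\in\omega^i_t,\qquad y^i_t:=c_t+\lambda V^i_t(s'_t).
\end{equation}
For $G=1$ this is exactly \texttt{SlateFree-Q}. For $N=1$ it is independent Q-learning. Let $\mathcal F_t$ be the history up to and including $s_t$. We make three assumptions.

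\begin{itemize}
\item[(A1)] \emph{States are visited.} There are $m\ge1$ and $\rho>0$, not depending on $\epsilon$ or the learning rates, such that $\mathbb P[s\in\{s_{t+1},\dots,s_{t+m}\}\mid\mathcal F_t]\ge\rho$ for all $s$ and $t$.
\item[(A2)] \emph{The start is flat and optimistic.} $Q^i_0(s,j)=q(s)$ for all $i,s,j$, where $0\le q(s)\le V^*(s)$.
\item[(A3)] \emph{Learning rates vary slowly.} They are deterministic, $\gamma_0\le 1$, and $0\le 1/\gamma_{t+1}-1/\gamma_t\le1$.
\end{itemize}

Assumption (A1) holds for every user if, at each step, the session restarts with a fixed positive probability from a distribution of full support. Assumption (A2) holds for the zero table. Any bounded costs and any level $q\le V^*$ reduce to our normalisation by an affine change of units, which commutes with (\ref{update}). Assumption (A3) allows constant rates, and also $\gamma_t=(t+t_0)^{-\alpha}$ with $0<\alpha\le1$ and $t_0\geq 1$.

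\subsection{Weights and typical trajectories}

An \emph{entry} is a triple $e=(i,s,j)$, and its value is $Q_t(e)\in[0,1]$. A step is \emph{greedy} if no learner explores, and \emph{exploratory} otherwise.

\begin{defi}
The \emph{weight} of a set $I$ of steps is $|I|:=\sum_{t\in I}\gamma_t$. The \emph{clock} is $\tau_t:=\sum_{k<t}\gamma_k$.
\end{defi}

By (A3) we have $\tau_t\to\infty$ and $\gamma_t/\gamma_{t+1}\le1+\gamma_t$, so that $\gamma_t\ge\gamma_0e^{-\tau_t}$. Throughout we put
\[
T:=\epsilon^{-1/4},\qquad \nu:=\epsilon^2,\qquad \kappa:=\rho/(4m).
\]
Let $t_1$ be the first step with $\tau_t\ge T/4$, let $n_T$ be the first step with $\tau_t>T$, and let $J:=[t_1,n_T)$. Note that $n_T\le1+Te^T/\gamma_0$.

All estimates below assume that $\epsilon$ is small enough in terms of $(G,K,S,\lambda,m,\rho)$, and that $\gamma_0$ is small enough in terms of these parameters and $\epsilon$.

The mean of the target $y^i_t$, given $\mathcal F_t$ and $\omega_t$, is
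\begin{equation}
\label{mean}
\bar y^i_t=V^*(s_t)+g(s_t,\omega_t)+\lambda\sum_{s'}\mathbb P[s'|s_t,\omega_t]\,\big(V^i_t(s')-V^*(s')\big).
\end{equation}
The following three Properties are proved in the Appendix. The first says that noise averages out.

\begin{prope}
\label{P1}
There is $\beta_0=\beta_0(\epsilon)>0$ such that for each $n\in\mathbb N\cup\{\infty\}$ the following holds on an event $\mathcal E_n$ of probability at least $1-\sum_{t=0}^ne^{-\beta_0/\gamma_t}$. For every interval $I=[t,t')$ with $t'\le n$ and $|I|\le T+1$:
\begin{itemize}
\item[(a)] the exploratory steps in $I$ have weight at most $G\epsilon|I|+\nu$;
\item[(b)] if $|I|\ge1$, the greedy visits to each state have weight at least $\kappa|I|$, and the updates of each entry have weight at least $\kappa\epsilon|I|/K$;
\item[(c)] for each entry $e=(i,s,j)$ we have $\big|\sum_k\gamma_k(y^i_k-\bar y^i_k)\big|\le\nu$, where $k$ runs over the updates of $e$ in $I$.
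\end{itemize}
\end{prope}

The second says that an entry follows its mean targets.

\begin{prope}
\label{P2}
On $\mathcal E_n$, let $I=[t,t')$ be as above, and let the updates of $e=(i,s,j)$ in $I$ have weight $z$.
\begin{itemize}
\item[(a)] If $\bar y^i_k\ge b$ at all these updates, then $Q_{t'}(e)\ge b-(b-Q_t(e))_+\,e^{-z}-\nu$.
\item[(b)] If $b\ge0$, and $\bar y^i_k\le b$ at all these updates except a set of weight at most $B$, then $Q_{t'}(e)\le b+(Q_t(e)-b)_+\,e^{-z}+B+\nu$.
\end{itemize}
\end{prope}

The third says that the initial optimism wears off.

\begin{prope}
\label{P3}
On $\mathcal E_n$, every entry satisfies $Q^i_t(s,j)\ge V^*(s)-4H\epsilon$ for $t_1\le t\le n$.
\end{prope}

The difficulty lies in the opposite inequality. Playing bad slates raises the values of good items, and we must show that this cannot carry the table past $V^*$.

\subsection{The ceiling of a table}

The three lemmas of this subsection hold on every trajectory. Let $X_t$ be the weight of the exploratory steps before $t$. Let $\Lambda_t$ be the largest sup-norm distance between the \emph{sorted} vectors $Q^i_t(s,\cdot)$ and $Q^{i'}_t(s,\cdot)$, over all states and all pairs of learners. For $G=1$ it is zero. The shared cost keeps the learners in step, although they never observe each other.

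\begin{lem}
\label{L1}
For all $t$, $\Lambda_t\le2X_t$.
\end{lem}

\textit{Proof.} By (A2), $\Lambda_0=0$. No entry moves by more than $\gamma_t$ in one step, so an exploratory step adds at most $2\gamma_t$. In a greedy step each learner updates the first $N$ coordinates of its sorted vector, and the targets of two learners differ by at most $\lambda\Lambda_t$. Corresponding coordinates therefore still differ by at most $\Lambda_t$ after the update. Sorting does not increase sup-norm distances. \qed

\begin{defi}
\label{Dceil}
The \emph{ceiling} of a vector $x\in\mathbb R^K$ is
\[
\Psi(x):=\max\left\{\max_jx_j,\ \ \frac{\sum_jx_j-N\min_jx_j}{K-N}\right\}.
\]
Equivalently, $\Psi(x)\le\ell$ if and only if the depths $d_j=\ell-x_j$ satisfy
\begin{equation}
\label{depth}
0\le Nd_j\le\sum_{k=1}^Kd_k\qquad\text{for all } j.
\end{equation}
\end{defi}

One can think of $\Psi(x)$ as the lowest level at which all coordinates can be made equal, when $N$ of them are raised at a time by the same amount. The key fact is that a greedy update cannot raise the ceiling unless all coordinates are already close to it.

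\begin{lem}
\label{L2}
Let $x\in[0,1]^K$ and $y,\gamma\in[0,1]$. Obtain $x'$ by replacing $N$ smallest coordinates $x_j$ with $(1-\gamma)x_j+\gamma y$. If $\Psi(x)-\min_jx_j\ge K\gamma$, then $\Psi(x')\le\Psi(x)$.
\end{lem}

\textit{Proof.} Put $\ell=\Psi(x)$ and order the depths as $d_1\ge\dots\ge d_K\ge0$, with items $1,\dots,N$ being the updated ones. By hypothesis $d_1\ge K\gamma$. Let $d'_j=\ell-x'_j$, and let $D$ and $D'$ be the sums of the old and new depths. We check (\ref{depth}) for $d'$.

First, $D\ge Nd_1$ gives $d_N+\dots+d_K\ge d_1$, and hence $d_N\ge d_1/K\ge\gamma$. So all new depths are non-negative.

Second, $d'_j=(1-\gamma)d_j+\gamma(\ell-y)$ for $j\le N$. Item $1$ is thus still the deepest updated item, and
\[
D'-Nd'_1=(1-\gamma)\sum_{j\le N}(d_j-d_1)+\sum_{j>N}d_j\ \ge\ D-Nd_1\ \ge\ 0 .
\]

Third, the deepest of the other items is $N+1$. Since $D\ge d_1+Nd_{N+1}$, we have $D'\ge D-N\gamma\ge Nd_{N+1}$. \qed

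\medskip
We now combine the ceilings of the learners. Write $\bar x$ for the mean of the coordinates of $x$, and put $w(x):=\Psi(x)-\bar x$. The function $w$ vanishes on constant vectors. It is $2K$-Lipschitz in the sup-norm, because $(K+N)/(K-N)\le2K-1$. Moreover,
\begin{equation}
\label{wbounds}
\frac{\max_jx_j-\min_jx_j}{K}\ \le\ w(x)\ \le\ \Psi(x)-\min_jx_j .
\end{equation}

\begin{defi}
Let $x^i=Q^i_t(s,\cdot)$. The \emph{joint ceiling} of state $s$ is $\Phi_t(s):=\bar x^1+\max_iw(x^i)$. The state is \emph{flat} at time $t$ if, for every learner $i$,
\[
\max_jx^i_j-\min_jx^i_j\le f,\qquad\text{where } f:=5K^2\gamma_0 .
\]
\end{defi}

\begin{lem}
\label{L3}
\begin{itemize}
\item[(a)] Every entry at $s$ is at most $\Phi_t(s)+\Lambda_t$. If $s$ is flat, every entry at $s$ is at least $\Phi_t(s)-\Lambda_t-3Kf$.
\item[(b)] A visit to $s$ at step $t$ increases $\Phi(s)$ by at most $3K\gamma_t$. If the step is greedy and $s$ is not flat, the increase is at most $2\gamma_t\Lambda_t$.
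\end{itemize}
\end{lem}

\textit{Proof.} (a) We have $x^i_j\le\bar x^i+w(x^i)$ and $|\bar x^i-\bar x^1|\le\Lambda_t$. In a flat state, also $x^i_j\ge\bar x^i-f$ and $w(x^i)\le2Kf$ for all $i$.

(b) The first claim follows from the Lipschitz bound. For the second, let primes denote values after the step. As $s$ is not flat, (\ref{wbounds}) gives $\max_iw(x^i)>5K\gamma_t$, and so $\max_iw(x'^i)>3K\gamma_t$. A learner $i$ attaining the latter maximum had $w(x^i)>K\gamma_t$. By (\ref{wbounds}) and Lemma~\ref{L2}, its ceiling did not increase. Hence
\[
\Phi_{t+1}(s)=\Psi(x'^i)+\bar x'^1-\bar x'^i\ \le\ \Phi_t(s)+(\bar x'^1-\bar x^1)-(\bar x'^i-\bar x^i).
\]
Each bracket equals $\gamma_t/K$ times the sum of ``target minus value'' over the $N$ smallest values of that learner. The targets of the two learners, and their sorted values, differ by at most $\Lambda_t$. So the brackets differ by at most $2\gamma_t\Lambda_t$. \qed

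\section{Convergence to the optimum}
\label{sec:conv}

\subsection{Near-optimality for every user}

Let $\hat\pi$ be the stationary policy that records the play during $J$. At state $s$, it picks $\omega$ with probability proportional to the weight of the steps $t\in J$ with $(s_t,\omega_t)=(s,\omega)$.

\begin{theo}
\label{Th1} \textbf{[Every user]}
Assume (A1)--(A3). There are $C,\epsilon_0>0$, depending only on $(G,K,S,\lambda,m,\rho)$, such that for each $\epsilon\in(0,\epsilon_0]$ there are $\bar\gamma,\beta>0$, depending only on these parameters and $\epsilon$, with the following property. If $\gamma_0\le\bar\gamma$, then with probability at least $1-e^{-\beta/\gamma_0}$,
\[
|Q^i_t(s,j)-V^*(s)|\le C\sqrt\epsilon\quad\text{and}\quad V_{\hat\pi}(s)\le V^*(s)+C\sqrt\epsilon\qquad\text{for all } i,s,j \text{ and } t\in J.
\]
\end{theo}

\textit{Proof.} Put
\[
\delta:=16G\epsilon T\le 1,\qquad U:=35\,GKH\epsilon T^2=35\,GKH\sqrt\epsilon .
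\]
Let $\sigma$ be the first time $t$ at which $t=n_T$, or $X_t>\delta/8$, or some entry has $Q^i_t(s,j)>V^*(s)+U$. We will show that $\sigma=n_T$ with high probability. For $t<\sigma$ we have $\gamma_t\ge\gamma_0e^{-T}$, and $\Lambda_t\le\delta/4$ by Lemma~\ref{L1}.

Fix a state $s$ and an optimal action $\omega^*$ at $s$, and put $b:=V^*(s)+\lambda U$. By (\ref{mean}),
\begin{equation}
\label{good}
\bar y^i_t\le b\quad\text{for all } i,\qquad\text{whenever } t<\sigma \text{ and } (s_t,\omega_t)=(s,\omega^*).
\end{equation}
Call a step $t<\sigma$ \emph{critical} if $s_t=s$, the state $s$ is flat, and all entries at $s$ are at least $b+\delta$. Each critical step gives $\omega^*$ a fixed chance to take over, so there cannot be many of them.

\begin{lem}
\label{L4}
There are $L\in\mathbb N$ and $p>0$, depending only on $(G,K,N,\epsilon)$, such that for every $k\in\mathbb N$ the probability of more than $kL$ critical steps is at most $(1-p)^k$.
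\end{lem}

\textit{Proof of Lemma~\ref{L4}.} Let $\theta$ be a stopping time, and condition on $\mathcal F_\theta$ and on $\theta$ being critical. We show that, with probability at least $p$, there are at most $L$ critical steps from $\theta$ on. Applying this to the critical steps number $1,L+1,2L+1,\dots$ proves the lemma. Put
\[
R:=\frac{16}{\delta}\big(K^2+\ln(4GN)\big),\qquad L:=\lceil4Re^T/\delta\rceil .
\]
Let $\ell_i$ be the largest entry of learner $i$ at $s$ at time $\theta$. Then $b+\delta\le\ell_i\le1$, and all entries of learner $i$ at $s$ lie in $[\ell_i-f,\ell_i]$. Call $(i,s,j)$ a \emph{starred} entry if $j\in\omega^{*i}$.

\emph{1. Opening a gap.} Call a visit to $s$ \emph{lucky} if $\omega^*$ is played and $y^1_t\le b+\delta/4$. The action $\omega^*$ has probability at least $\epsilon^G/A$. By (\ref{good}) and Markov's inequality, each visit before $\sigma$ is therefore lucky with conditional probability at least $p_0:=\epsilon^G\delta/(4A)$. At a lucky visit before $\sigma$, all targets are at most $b+\delta/2$, since $\Lambda_t\le\delta/4$.

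Consider the first $L$ visits to $s$ from $\theta$ on. With probability at least $p_0^L$, all those that occur before $\sigma$ are lucky. If fewer than $L$ occur before $\sigma$, we are done. Otherwise, let $\theta'\le\sigma$ be the step after the last of them. At time $\theta'$ the unstarred entries at $s$ are unchanged. The lucky visits have weight at least $4R\gamma_0/\delta$, and this number is at most $1$ for small $\gamma_0$. So each starred entry of learner $i$ is now at most
\[
\ell_i-\frac\delta2\big(1-e^{-4R\gamma_0/\delta}\big)\ \le\ \ell_i-R\gamma_0 .
\]

\emph{2. Keeping the gap.} Let $X'_t$ be the weight of the exploratory visits to $s$ in $[\theta',t)$. For each starred entry $e=(i,s,j)$ put
\[
Z_t(e):=Q_t(e)-\ell_i+X'_t .
\]
Let $\theta''$ be the first $t\ge\theta'$ at which $t=\sigma$ or some $Z_t(e)\ge-2f$. For $\theta'\le t<\theta''$, the starred entries of learner $i$ are below $\ell_i-2f-X'_t$. We claim that its unstarred entries at $s$ are at least $\ell_i-f-X'_t$. This follows by induction: while the claim holds, $\omega^*$ is the only greedy action, so unstarred entries change only at exploratory visits. In particular, $s$ is not flat during $[\theta',\theta'')$. It remains to show that $\theta''=\sigma$ with conditional probability at least $1/2$.

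Fix a starred entry $e$. The process $Z_t=Z_t(e)$ moves only at visits to $s$, and by at most $2\gamma_t$. Consider a visit at $t\in[\theta',\theta'')$ with $Z_t\ge-\delta/4$. Since $X'_t\le\delta/8$, we have $Q_t(e)\ge b+\delta/2$. A greedy step plays $\omega^*$, so (\ref{good}) gives
\[
\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\ \le\ \gamma_t\big(-(1-G\epsilon)\delta/2+2G\epsilon\big)\ \le\ -\gamma_t\delta/4 .
\]
Put $\mu:=\delta/(16\gamma_0)$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
\[
\mathbb E[e^{\mu(Z_{t+1}-Z_t)}\mid\mathcal F_t]\le1-\mu\gamma_t\delta/4+4\mu^2\gamma_t^2\le1 .
\]
If instead $Z_t<-\delta/4$, then $e^{\mu Z_{t+1}}\le\eta:=\exp(1-\delta^2/(64\gamma_0))$. In all cases, the conditional mean of $e^{\mu Z}$ grows by at most $\eta$ per step. There are at most $n_T$ steps, and $Z_{\theta'}\le-R\gamma_0$. As $2\mu f\le K^2$, optional stopping and Markov's inequality give
\[
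\mathbb P[Z_{\theta''}\ge-2f\mid\mathcal F_{\theta'}]\ \le\ e^{K^2}\big(e^{-R\delta/16}+n_T\eta\big)\ \le\ \frac1{2GN}.
\]
The last step uses the choice of $R$, and that $n_T\eta\to0$ as $\gamma_0\to0$. A union bound over the $GN$ starred entries proves the lemma with $p=p_0^L/2$. \qed

\medskip
We return to the proof of Theorem~\ref{Th1}. Let $\mathcal C$ be the event that, for every state, the critical steps have weight at most $\nu$. By Lemma~\ref{L4}, it fails with probability at most $S(1-p)^{\lfloor\nu/(L\gamma_0)\rfloor}$. The event $\mathcal E_{n_T}$ fails with probability at most $(n_T+1)e^{-\beta_0/\gamma_0}$. For small $\gamma_0$ the sum is at most $e^{-\beta/\gamma_0}$, with some $\beta>0$. We work on $\mathcal C\cap\mathcal E_{n_T}$. By Property~\ref{P1}(a) and Lemma~\ref{L1}, we have $X_t\le\delta/8$ and $\Lambda_t\le\delta/4$ for all $t\le n_T$.

\emph{The values.} Fix $s$ and $t\le\sigma$. Initially $\Phi_0(s)=q(s)\le b$. If a visit $k<t$ finds $s$ flat but is not critical, then some entry is below $b+\delta$, and Lemma~\ref{L3} gives
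\[
\Phi_{k+1}(s)\le b+\delta+\delta/4+3Kf+3K\gamma_0\le b+2\delta .
\]
Consider the visits before $t$ that follow the last such visit, or all visits before $t$ if there is none. Each of them is critical, or exploratory, or greedy with $s$ not flat. By Lemma~\ref{L3}(b),
\[
\Phi_t(s)\le b+2\delta+3K(\nu+\delta/8)+(T+1)\delta/2 .
\]
By Lemma~\ref{L3}(a), every entry at $s$ is then at most
\[
b+(52+9K)G\epsilon T^2\ \le\ V^*(s)+\lambda U+U/H\ =\ V^*(s)+U .
\]
This holds in particular at $t=\sigma$, so $\sigma=n_T$. Together with Property~\ref{P3}, we obtain
\begin{equation}
\label{band}
|Q^i_t(s,j)-V^*(s)|\le U\qquad\text{for all entries and } t_1\le t\le n_T .
\end{equation}

\emph{The play.} Add up the changes of all $SK$ entries of learner $1$ during $J$. By (\ref{band}), the total is at most $2SKU$. By (\ref{mean}), (\ref{band}) and Property~\ref{P1}(c), it is at least
\[
N\sum_{t\in J}\gamma_t\big(g(s_t,\omega_t)-2U\big)-SK\nu .
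\]
For small $\epsilon$ we have $|J|\ge3SK$, and hence $\sum_{t\in J}\gamma_t\,g(s_t,\omega_t)\le3U|J|$. Each state is visited with weight at least $\kappa|J|$, so the mean of $g(s,\cdot)$ under $\hat\pi$ is at most $3U/\kappa$ at every state. The difference $V_{\hat\pi}-V^*$ is the expected discounted sum of these means, and is therefore at most $3HU/\kappa$. \qed

\subsection{Exact optimality}

In Theorem~\ref{Th1} all entries are close to $V^*$, including those of bad items. We now show that exploration separates the bad items from the good ones, and that the separation lasts. We need one more assumption.

\begin{itemize}
\item[(A4)] There are sets of items $O^i(s)$ such that $\omega$ is optimal at $s$ if and only if $\omega^i\subseteq O^i(s)$ for all $i$.
\end{itemize}

This holds whenever each state has a unique optimal action. Let $\Delta$ be the smallest positive value of $g$, with $\Delta=1$ if there is none.

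\begin{theo}
\label{Th2} \textbf{[Exact convergence]}
Assume (A1)--(A4). There are $C,\epsilon_0>0$, depending only on $(G,K,S,\lambda,m,\rho,\Delta)$, such that for each $\epsilon\in(0,\epsilon_0]$ there are $\bar\gamma,\beta>0$ with the following property. If $\gamma_0\le\bar\gamma$ and $n_T\le n\le\infty$, then with probability at least
\[
1-\sum_{t=0}^ne^{-\beta/\gamma_t},
\]
at all times $n_T\le t\le n$ every greedy joint action at every state is optimal, and $|V^i_t(s)-V^*(s)|\le C\epsilon$.

Suppose in addition that $n=\infty$, that $\sum_t\gamma_t^2<\infty$, and that the optimal policy is unique. Then, almost surely on this event, the table of each learner $i$ converges to the solution of
\begin{equation}
\label{itemBell}
Q(s,j)=c^\pi(s,j)+\lambda\sum_{s'}\mathbb P^\pi[s'|s,j]\,\min_kQ(s',k).
\end{equation}
Here $\pi$ is the $\epsilon$-greedy policy around the optimal one, and $c^\pi$ and $\mathbb P^\pi$ are the mean cost and the transition law under $\pi$, conditioned on $j\in\omega^i$.
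\end{theo}

Equation (\ref{itemBell}) is the item-level optimality equation of \citet{slatefree}, with the marginals taken under $\pi$.

\medskip
\textit{Proof.} We work on $\mathcal C\cap\mathcal E_n$, which has the stated probability for a suitable $\beta$. On it, (\ref{band}) holds. Call $(i,s,j)$ an \emph{inside} entry if $j\in O^i(s)$, and an \emph{outside} entry otherwise. Let $h^i_t(s)$ be the $N$-th smallest inside entry of learner $i$ at $s$, and put
\[
u_t:=\max_{i,s}\big(h^i_t(s)-V^*(s)\big)_+ .
\]
Every entry in a greedy slate at $s$ is at most $V^*(s)+u_t$. In particular, $V^i_t\le V^*+u_t$.

\emph{1. Outside entries rise.} By (A4), an outside entry $e=(i,s,j)$ is updated only when a suboptimal action is played. From time $t_1$ on, (\ref{mean}) and Property~\ref{P3} show that its mean target is at least $V^*(s)+\Delta/2$. Let $[t,t')\subseteq[t_1,n)$ have weight at most $T+1$, and let the updates of $e$ in it have weight $z$. Properties~\ref{P2}(a) and~\ref{P3} give
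\begin{equation}
\label{rise}
Q_{t'}(e)-V^*(s)\ \ge\ \frac\Delta2(1-e^{-z})-4H\epsilon-\nu\ \ge\ \frac\Delta4\min\{z,1\}-5H\epsilon .
\end{equation}
If $\tau_{t'}\ge T/2$, we can take an interval of weight between $T/5$ and $T/5+1$. Then $z\ge\kappa\epsilon T/(5K)$ by Property~\ref{P1}(b). Hence, with $c_1:=\Delta\kappa/(40K)$,
\begin{equation}
\label{outside}
Q_t(e)\ge V^*(s)+c_1\epsilon T\qquad\text{for all outside entries and all } t\le n \text{ with } \tau_t\ge T/2 .
\end{equation}
Since $T\to\infty$ as $\epsilon\to0$, it is enough to bring $u_t$ down to $O(\epsilon)$ and keep it there.

\emph{2. Inside entries contract when suboptimal play is rare.} A \emph{block} is an interval $[t,t')$ of weight between $b_0$ and $b_0+1$, where $b_0:=(2A+1)/\kappa$. Let $B$ be the weight of its suboptimal steps, and let $\bar u:=\max_{t\le k\le t'}u_k$. When an optimal action is played at $s$ in the block, the mean targets are at most $V^*(s)+\lambda\bar u$. Apply Property~\ref{P2}(b) to the $N$ inside entries, for each learner and state, that are smallest at time $t$. This gives $\bar u\le\max\{u_t,\lambda\bar u\}+B+\nu$, and so
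\begin{equation}
\label{within}
\bar u\le u_t+H(B+\nu).
\end{equation}
The same bound holds for any initial segment of a block.

Suppose $B\le1$, and fix $s$. The greedy visits to $s$ that play an optimal action have weight at least $\kappa b_0-1=2A$. So one optimal action is played greedily at $s$ with weight at least $2$. Its entries are at most $V^*(s)+\bar u$ when it is first so played. Apply Property~\ref{P2}(b) to them from that step on, using $e^{-2}\le1/4$. They form $N$ inside entries for each learner, and therefore
\[
u_{t'}\le\lambda\bar u+\frac{\bar u}{4H}+B+\nu .
\]
Put $C_2:=G(b_0+1)+1$, and call the block \emph{quiet} if $B+\nu\le C_2\epsilon+\bar u/(8H^2)$. A quiet block has $B\le1$, and the last two displays give
\[
\Big(1-\frac1{8H}\Big)\bar u\le u_t+HC_2\epsilon,\qquad u_{t'}\le\Big(1-\frac5{8H}\Big)\bar u+C_2\epsilon .
\]
Consequently, every quiet block satisfies
\begin{equation}
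\label{contract}
u_{t'}\le\Big(1-\frac1{2H}\Big)u_t+2HC_2\epsilon .
\end{equation}

\emph{3. There is a long run of quiet blocks.} For an outside entry $e$ and $t_1\le t\le n_T$, let $z_e(t)$ be the weight of its updates in $[t_1,t)$. For small $\epsilon$ we have $U+5H\epsilon<\Delta/4$, so (\ref{band}) and (\ref{rise}) force $z_e(t)\le1$. Once $\tau_t\ge T/2$, Property~\ref{P1}(b) gives $z_e(t)\ge\epsilon$. If $e$ belongs to a greedy slate at time $t$, then (\ref{rise}) also gives
\begin{equation}
\label{zsmall}
z_e(t)\le4(u_t+5H\epsilon)/\Delta .
\end{equation}

Cut time into consecutive blocks, starting when the clock reaches $T/2$. Group them into runs of $r:=\lceil2H\ln(1/\epsilon)\rceil$ blocks. The number of runs completed by time $n_T$ is of order $T/\ln(1/\epsilon)$. Over all of these runs, the non-decreasing quantity $\sum_e\ln z_e(t)$ grows by at most $GSK\ln(1/\epsilon)$. So there is a run in which every $z_e$ grows by a factor of at most $1+\zeta$, where $\zeta=O(\ln^2(1/\epsilon)/T)$. Note that $\zeta\to0$ as $\epsilon\to0$.

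Consider a block of this run. Each of its suboptimal greedy steps updates an outside entry that belongs to a greedy slate. By (\ref{zsmall}), the updates of any such entry during the whole run have weight at most $4\zeta(\bar u+5H\epsilon)/\Delta$. Adding the exploratory steps, we find
\[
B\ \le\ G\epsilon(b_0+1)+\nu+4GSK\zeta\,(\bar u+5H\epsilon)/\Delta .
\]
For small $\epsilon$, every block of the run is therefore quiet. By (\ref{contract}), at the end of the run
\[
u\le\epsilon+4H^2C_2\epsilon\le a,\qquad\text{where } a:=5H^2C_2\epsilon .
\]

\emph{4. The separation lasts.} For small $\epsilon$ we have $2a<c_1\epsilon T$. Suppose that a later block starts with $u\le a$. As long as $u\le2a$, (\ref{outside}) shows that greedy slates contain only inside entries, so greedy actions are optimal by (A4). Until the first time that $u>2a$, only exploratory steps are suboptimal, and $B+\nu\le C_2\epsilon$. But then (\ref{within}) gives $u\le a+HC_2\epsilon\le2a$ at that time too. So $u\le2a$ throughout the block, the block is quiet, and (\ref{contract}) gives $u\le a$ at its end. By induction, $u_t\le2a$ and all greedy actions are optimal for $n_T\le t\le n$. With Property~\ref{P3}, we get $-4H\epsilon\le V^i_t-V^*\le2a$.

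\emph{5. The tables converge.} Under the additional hypotheses, play follows $\pi$ from time $n_T$ on. Fix a learner $i$. The right-hand side of (\ref{itemBell}) defines a $\lambda$-contraction $F$ in the sup-norm. Let $Q^\epsilon$ be its fixed point. For $e=(i,s,j)$, let $r_e>0$ be the probability under $\pi$ that $j\in\omega^i$ at $s$. Then, for $t\ge n_T$,
\[
Q_{t+1}(e)=Q_t(e)+\gamma_t\,r_e\mathbf 1(s_t=s)\big(FQ^i_t(s,j)-Q_t(e)\big)+\gamma_t\chi_t,
\]
where $\gamma_t\chi_t$ is the increment minus its conditional mean. The $\chi_t$ are bounded martingale differences, so $\sum_t\gamma_t\chi_t$ converges almost surely. The visits to $s$ have infinite weight. Unroll the recursion from a late starting time, as in the proof of Property~\ref{P2}. This gives $\limsup_t\|Q^i_t-Q^\epsilon\|_\infty\le\lambda\limsup_t\|Q^i_t-Q^\epsilon\|_\infty$, so the limit is zero. \qed

\begin{coro}
\label{Cor}
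Assume (A1), that the optimal policy is unique, and that the tables start at zero. Consider either
\begin{itemize}
\item[(a)] \texttt{SlateFree-Q} in a slate-MDP; or
\item[(b)] independent $\epsilon$-greedy Q-learning in a finite Markov game with a common cost, where each agent lists its actions, with repetitions if needed, up to a common length $K\ge2$.
\end{itemize}
Fix any sufficiently small $\epsilon>0$. With $\gamma_t=(t+t_0)^{-\alpha}$ and $0<\alpha\le1$, the probability that the greedy policy is globally optimal at all large times tends to $1$ as $t_0\to\infty$. With a small constant rate $\gamma$, the greedy policy is globally optimal at all times $\epsilon^{-1/4}/\gamma<t\le e^{\beta/(2\gamma)}$, with probability at least $1-2e^{-\beta/(2\gamma)}$.
\end{coro}

\textit{Proof.} In (a), take $G=1$ and let $O^1(s)$ be the optimal slate. In (b), take $N=1$ and let $O^i(s)$ be the set of copies of agent $i$'s optimal action. Now apply Theorem~\ref{Th2}, noting that $\sum_te^{-\beta(t+t_0)^\alpha}\to0$ as $t_0\to\infty$. \qed

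\section{Evaluation of the assumptions}
\label{sec:eval}

\textit{A. Two applications.} The three users simulated by \citet{slatefree} have bounded non-negative costs, so the zero table satisfies (A2). Theorem~\ref{Th1} covers all three when sessions restart from a distribution of full support. It also covers the experiment with a slate-dependent penalty. In the multi-agent setting, Corollary~\ref{Cor} covers the climbing game of \citet{claus}, with any bounded zero-mean noise added to the common payoff. This game is the standard example on which independent learners fail.

\textit{B. The initial table matters.} Take one state, $\lambda=0$, and two agents with actions $\{1,2\}$. Let the cost be $0$ for $(1,1)$, $1/4$ for $(2,2)$, and $1$ otherwise. Start both agents from $Q(1)=1$ and $Q(2)=1/4$. Greedy steps only move $Q(2)$ towards $1/4$, and an exploratory step moves each entry by at most $\gamma_t$. So $(2,2)$ stays greedy while $X_t<3/8$, which with high probability covers all of $J$. Suboptimal equilibria thus remain traps. Our theorems say that a flat optimistic start avoids them.

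\textit{C. Exploration matters.} Take $G=1$ and $\epsilon=0$, let $N\ge2$ divide $K$, and break ties by the smallest label. By induction, the table stays constant on each of the groups $\{1,\dots,N\}$, $\{N+1,\dots,2N\}$, and so on. Only these $K/N$ slates are ever played, however optimistic the start.

\textit{D. Dependence on $N$.} Take $G=1$, one state and $\lambda=0$. Give cost $0$ to one slate, drawn uniformly at random, and cost $1$ to all others. Any algorithm plays the good slate within $n$ steps with probability at most $n/\binom KN$. A guarantee for all users therefore needs at least of order $\binom KN$ steps, and so a correspondingly small learning rate in Theorem~\ref{Th1}. The insensitivity to $N$ seen in the experiments of \citet{slatefree} cannot extend to all users.

\textit{E. What is not proved.} Our thresholds on $\epsilon$ and $\gamma_0$ are far smaller than the values used in practice. In particular, Lemma~\ref{L4} waits for $L$ consecutive lucky visits, and we do not know whether a learning time polynomial in $\binom KN$ suffices. When ties between optimal actions violate (A4), we prove near-optimality during $J$, but not at later times. We have not analysed the SARSA version of \texttt{SlateFree}.

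\appendix
\section{Appendix}

\textbf{[Proof of Property 1.]} Put $Y^s_k:=\mathbf 1(s\in\{s_{k+1},\dots,s_{k+m}\})$. Consider the following sequences, indexed by $k$:
\begin{itemize}
\item for each entry $e=(i,s,j)$, the sequence $\mathbf 1(e\text{ is updated at }k)\,(y^i_k-\bar y^i_k)$;
\item for each entry, the indicator that it is updated at $k$, minus its mean given $\mathcal F_k$;
\item the indicator that step $k$ is exploratory, minus its mean;
\item for each state $s$ and each residue class modulo $m$, the sequence $Y^s_k-\mathbb E[Y^s_k\mid\mathcal F_k]$, restricted to that class.
\end{itemize}
Each is a martingale difference sequence bounded by $1$. Let $\mathcal E_n$ be the event that all their $\gamma_k$-weighted sums, over all the intervals in the statement, are at most $\nu$ in absolute value. An interval starting at $t$ has $\sum_k\gamma_k^2\le(T+1)\gamma_t$. By the maximal Azuma--Hoeffding inequality, a given sequence fails on some interval starting at $t$ with probability at most $2\exp(-\nu^2/(2(T+1)\gamma_t))$. For small $\gamma_0$, a union bound gives the stated probability with $\beta_0=\nu^2/(4(T+1))$. Claims (a) and (c) are immediate.

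For (b), assumption (A1) gives $\sum_{k\in I}\gamma_kY^s_k\ge\rho|I|-m\nu$. The last $m$ steps of $I$ contribute at most $m\gamma_0$. Charge every other step $k$ with $Y^s_k=1$ to a visit $k'\in(k,k+m]$ to $s$. Each visit is charged at most $m$ times, and $\gamma_k\le e^{m\gamma_0}\gamma_{k'}\le2\gamma_{k'}$. So the visits to $s$ in $I$ have weight at least
\[
2\kappa|I|-(\nu+\gamma_0)/2\ \ge\ \tfrac32\kappa|I| .
\]
Removing the exploratory steps, by (a), leaves weight at least $\kappa|I|$. At each visit, a given entry at $s$ is updated with probability at least $\epsilon/K$. Its updates thus have weight at least $\frac32\kappa\epsilon|I|/K-\nu\ge\kappa\epsilon|I|/K$. \qed

\medskip
\textbf{[Proof of Property 2.]} Let $k$ and $l$ run over the updates of $e$ in $I$. Put $P:=\prod_l(1-\gamma_l)\le e^{-z}$ and $P_k:=\prod_{l>k}(1-\gamma_l)$. Unrolling (\ref{update}) gives
\[
Q_{t'}(e)-b=P\,(Q_t(e)-b)+\sum_k\gamma_kP_k(\bar y^i_k-b)+\sum_k\gamma_kP_k(y^i_k-\bar y^i_k).
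\]
The factors $P_k$ lie in $[0,1]$ and are non-decreasing in $k$. By summation by parts, the last sum is a combination of the tail sums $\sum_{k\ge l}\gamma_k(y^i_k-\bar y^i_k)$, with non-negative coefficients of total at most $1$. By Property~\ref{P1}(c), it is at most $\nu$ in absolute value. The middle sum is non-negative in case (a), and at most $B$ in case (b). \qed

\medskip
\textbf{[Proof of Property 3.]} Let $a_t:=\max_{i,s,j}(V^*(s)-Q^i_t(s,j))_+$. Cut time into consecutive intervals of weight between $b_1$ and $b_1+1$, where $b_1:=K(2+\ln(1/\epsilon))/\kappa$. Let $I=[t,t')$ be one of them, and put $\bar a:=\max_{t\le k\le t'}a_k$. By (\ref{mean}), all mean targets at $s$ during $I$ are at least $b:=V^*(s)-\lambda\bar a$. Property~\ref{P2}(a) gives $\bar a\le\max\{a_t,\lambda\bar a\}+\nu$, and hence
\begin{equation}
\label{abar}
\bar a\le a_t+H\nu .
\end{equation}
This also holds for any initial segment of $I$.

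Suppose that some entry $e=(i,s,j)$ has $Q_{t'}(e)<b-\epsilon-2\nu$. Property~\ref{P2}(a), applied to $[k,t')$, shows that $Q_k(e)<b-\epsilon-\nu$ for every $k\in I$. So every greedy visit to $s$ in $I$ updates some entry of learner $i$ that lies below $b-\epsilon-\nu$. By Property~\ref{P2}(a) again, no entry lies that low once its updates since $t$ have weight $\ln(1/\epsilon)$. The greedy visits to $s$ therefore have weight at most $K(1+\ln(1/\epsilon))<\kappa|I|$. This contradicts Property~\ref{P1}(b).

We conclude that $a_{t'}\le\lambda\bar a+\epsilon+2\nu\le\lambda a_t+2\epsilon$. After the first $\lceil H\ln(1/\epsilon)\rceil$ intervals, we thus have $a\le3H\epsilon$ at all endpoints, and $a\le4H\epsilon$ in between by (\ref{abar}). These first intervals have total weight $O(\ln^2(1/\epsilon))$, which is below $T/4$ for small $\epsilon$. \qed

\end{document}
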